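\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SGD}{\mathsf{SGD}}
\newcommand{\DPSGD}{\mathsf{DP}\text{-}\mathsf{SGD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\dist}{dist}

\title{The Worst-Case Utility of Balls-and-Bins Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

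\begin{document}
\maketitle

\begin{abstract}
Balls-and-Bins sampling was proposed for DP-SGD in order to combine the privacy of Poisson subsampling with the utility of Shuffling. Its privacy is now well understood, but the case for its utility is largely experimental. We compare the three samplers on smooth losses.

For non-convex losses with unit smoothness, variance and initial gap, consider noiseless SGD with the best constant learning rate, run on $n$ examples for $K\le n$ epochs of $T$ batches. We show that the worst-case squared gradient norm of its best iterate is $\widetilde\Theta(\min\{1/K,\ n^{-1/3}+T^{-1/2}\})$. This holds under Shuffling, and under Balls-and-Bins with at least logarithmic batch size. The rate can be polynomially worse than that of Poisson subsampling, even in one epoch.

For convex losses, we show that noiseless SGD with either sampler can blow up exponentially at large-batch learning rates at which Poisson subsampling converges. Here we also give a remedy. If the learning rate is capped by a linear decay within each epoch and no gradient is clipped, then DP-SGD with either sampler satisfies the standard Poisson bound up to constants, at every batch size and noise level.
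\end{abstract}

\section{INTRODUCTION}

The standard method for training models with differential privacy is $\DPSGD$ \citep{abadi16}, which adds Gaussian noise to sums of clipped gradients over a sequence of mini-batches. Both its privacy and its utility depend on how these batches are formed. For $n$ examples, $T$ batches per epoch and (expected) batch size $b=n/T\ge1$, three batch generators are of interest:
\begin{itemize}
\item Poisson $\cP$: every example joins every batch independently with probability $1/T$;
\item Shuffle $\cS$: in each epoch, a fresh random permutation is cut into $T$ batches of size $b$;
\item Balls-and-Bins $\cB$: in each epoch, every example independently picks one of the $T$ batches uniformly at random.
\end{itemize}
\citet{chua25} proposed $\cB$ as a generator that is as easy to run and as accurate as $\cS$, and about as private as $\cP$. The privacy half of this proposal has since been put on a firm footing \citep{fs25,fs26,dong26}. For the utility half, \citet{chua25} gave experiments in which $\cB$ and $\cS$ beat $\cP$ at little or no noise and tie with it at larger noise.

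A general guarantee has been missing for a simple reason. Under $\cP$, each batch gradient is unbiased given the past. Under $\cB$ and $\cS$, the batch is drawn from the examples not yet used, and the current model depends on which examples these are. This leads to our question:

\begin{quote}\sl
Do the convergence guarantees of Poisson subsampling survive when it is replaced by Balls-and-Bins sampling, and if not, what is lost?
\end{quote}

\noindent{\bf Our Contributions.}
We answer this question for smooth losses. Let $F$ be the average training loss and $K$ the number of epochs.

{\em Non-convex losses.} Suppose that the smoothness, the gradient variance and the initial gap are at most $1$. We determine, up to a factor $O(\log^2 n)$, the worst-case value of $\E\min_t\|\nabla F(w_t)\|^2$ for noiseless $\SGD$ with the best constant learning rate, for all $K\le n$ (Theorem~\ref{thm:nc}). It compares with the classical bound for $\cP$ as follows:
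\[
\cB,\ \cS:\quad \widetilde\Theta\Big(\min\Big\{\frac1K,\ \frac1{n^{1/3}}+\frac1{\sqrt T}\Big\}\Big),
\qquad\qquad
\cP:\quad O\Big(\frac1{\sqrt{nK}}+\frac1{KT}\Big).
\]
For $\cB$ the lower bound assumes $b\ge32\log n$; for $\cS$ it holds for every $b$. With small batches, one epoch gives $n^{-1/3}$ instead of $n^{-1/2}$. Up to logarithmic factors, the first $n^{1/3}$ epochs do no better than the first one, and after that a whole epoch is worth one step of gradient descent. For $b=1$, reaching squared gradient norm $\alpha$ can take $\widetilde\Omega(\alpha^{-4})$ gradient evaluations under $\cS$, against $O(\alpha^{-2})$ under $\cP$.

{\em Convex losses without decay.} Let each loss be convex and $L$-smooth, and let $F$ be $L_F$-smooth. Large batches are useful because $\cP$ tolerates learning rates of order $\min\{1/L_F,\,b/L\}$, which can be far above $1/L$. We show that $\cB$ and $\cS$ do not (Theorem~\ref{thm:blowup}). Suppose that the rate stays above a constant times $\max\{1/L,\ m/(TL_F)\}$ until $m$ steps before the end of the first epoch, where $m$ (and $b$, for $\cB$) is at least logarithmic. Then the loss of noiseless $\SGD$ can grow to $2^{\Omega(m)}$, even if all losses have a common minimizer. As a consequence, the best constant rate can be worse than $\cP$ by a factor $\widetilde\Omega(\sqrt n)$.

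{\em Convex losses with decay.} Capping the rate at order $m/(TL_F)$ when $m$ steps of the epoch remain removes the problem (Theorem~\ref{thm:decay}). With this cap, and when no gradient is clipped, $\DPSGD$ with $\cB$ or $\cS$ satisfies the Poisson bound up to constants, for every batch size, number of epochs and noise level. At small rates its sampling term is better than that of the Poisson bound. The cap does not affect privacy accounting.

Both lower bounds come from one device (Lemma~\ref{lem:trigger}): a small convex term that lets the model record which examples are still to come. They use polynomial dimension and hold for {\em every} ordering of the epochs into batches of roughly equal size, so no other way of randomizing such epochs avoids them. They are proved without noise or clipping. We do not claim them at noise levels that give meaningful privacy (Remark~\ref{rem:noise}).

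\medskip\noindent{\bf Related Work.}
Balls-and-Bins sampling was studied concurrently for correlated noise by \citet{choquette25}. \citet{fs25} showed that it has a utility advantage over $\cP$ in low-dimensional mean estimation.

For Shuffling on smooth non-convex losses, \citet{mishchenko20} and \citet{nguyen21} obtain the rate $O(1/K+(nK^2)^{-1/3})$ for $b=1$, with learning rates $O(1/(nL))$; see also \citet{koloskova24}. Theorem~\ref{thm:nc} shows that larger constant rates cannot remove the term $1/K$. For smooth convex losses, \citet{liu26} recently proved that Shuffling with $b=1$ matches or improves the with-replacement bound at all rates up to $1/(6L)$. This is the closest earlier result. Our lower bounds show that it extends neither to non-convex losses nor to the constant rates that large batches allow. Our proof of Theorem~\ref{thm:decay} follows its outline, with the coupling of \citet{nagaraj19} and \citet{sherman21} and the moving comparator of \citet{mishchenko20}. That argument needs every update to be non-expansive, whereas we need this only in mean square.

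The lower bounds of \citet{safran21} and \citet{cha23} limit how much Shuffling can gain over independent sampling, and \citet{desa20} gave quadratic examples on which it is slower. \citet{kim25} showed that non-convex losses can make a {\em fixed} order blow up; our constructions must find the order at run time. Encoding the sample in the iterate, with nearly orthogonal directions indexed by subsets, is an idea from lower bounds for non-smooth stochastic convex optimization \citep{feldman16,amir21,schliserman25}. In particular, \citet{koren22} showed that one pass of $\SGD$ can fail to minimize a non-smooth training loss. \citet{annamalai24} used a loss that stores information in the iterate to prove privacy lower bounds. Our smooth encoding produces only a polynomially small signal, and the main work is to amplify it. To our knowledge, the two separations proved here are new.

\section{PRELIMINARIES}\label{sec:prelim}

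Let $f_1,\dots,f_n:\R^d\to\R$ be the losses and $F=\frac1n\sum_if_i$. A function is {\em $L$-smooth} if its gradient is $L$-Lipschitz. Given batches $S_1,\dots,S_{KT}$ and learning rates $\eta_t$, the iterates are
\begin{equation}\label{eq:sgd}
w_t=w_{t-1}-a_t\Big(\sum_{i\in S_t}\nabla f_i(w_{t-1})+\mathcal N(0,\sigma^2C^2I_d)\Big),\qquad a_t:=\frac{\eta_t}{b}.
\end{equation}
This is $\DPSGD$ with clipping norm $C$ when all gradients have norm at most $C$. We write $\SGD$ for the case $\sigma=0$. We put $s_t:=a_t|S_t|$, and let $R_t:=[n]\setminus(S_1\cup\dots\cup S_{t-1})$ be the set of examples unused before step $t$. The symbols $c,c_0,C_0,C_1,n_0$ and all constants in $O(\cdot)$ are positive and absolute.

\paragraph{Batches.}
A sequence of $K$ epochs is {\em balanced} if the batches of each epoch partition $[n]$ and all have size in $[b/2,2b]$. The output of $\cS$ is always balanced. By Chernoff bounds, the output of $\cB$ is balanced with probability at least $1-2KTe^{-b/8}$.

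A random set $S\subseteq R$ is a {\em $q$-sample} of $R$ if it contains each element with probability $q$, and each pair with a common probability $q'\le q^2$. For fixed vectors $d_j$,
\begin{equation}\label{eq:sample}
\E\Big\|\sum_{j\in S}d_j\Big\|^2=(q-q')\sum_{j\in R}\|d_j\|^2+q'\Big\|\sum_{j\in R}d_j\Big\|^2\le q\sum_{j\in R}\|d_j\|^2+q^2\Big\|\sum_{j\in R}d_j\Big\|^2.
\end{equation}
Under both $\cB$ and $\cS$, for $t\le T$ and given the past, $S_t$ is a $q_t$-sample of $R_t$, where
\[q_t:=\frac1{T-t+1}.\]
Without conditioning, $S_t$ is a $(1/T)$-sample of $[n]$ and $R_t$ is a $1/(q_tT)$-sample of $[n]$.

\paragraph{Smooth Convex Functions.}
We use the following standard facts \citep[see, e.g.,][]{nesterov18}.

\begin{fact}\label{fact:convex}
A convex function $g$ is $M$-smooth if and only if $g-\frac M2\|\cdot\|^2$ is concave. In that case $\|\nabla g(u)-\nabla g(v)\|^2$ is at most $M\ip{\nabla g(u)-\nabla g(v)}{u-v}$, and also at most $2M\big(g(u)-g(v)-\ip{\nabla g(v)}{u-v}\big)$.
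\end{fact}

In particular, if the $f_i$ are convex and $F$ is $L_F$-smooth, then every partial sum $\sum_{j\in R}f_j$ is $nL_F$-smooth.

\paragraph{Guarantees for Poisson Subsampling.}
Suppose that the $f_i$ are convex and $L$-smooth, and that $F$ is $L_F$-smooth with a minimizer $w_*$. Let $F_*=F(w_*)$, $D\ge\|w_0-w_*\|$ and $\nu^2=\frac1n\sum_i\|\nabla f_i(w_*)\|^2$. For a constant rate $\eta\le\frac1{32}\min\{1/L_F,b/L\}$, the usual analysis \citep[e.g.,][]{gower19} shows that the average iterate under $\cP$ satisfies
\begin{equation}\label{eq:poisson}
\E F(\bar w)-F_*=O\Big(\frac{D^2}{\eta KT}+\frac{\eta\nu^2}{b}+\frac{\eta d\sigma^2C^2}{b^2}\Big).
\end{equation}
Without convexity, call $(f_1,\dots,f_n,w_0)$ a {\em unit instance} if each $f_i$ is $1$-smooth, the variance $\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2$ is at most $1$ at every $w$, and the gap $F(w_0)-\inf F$ is at most $1$. On unit instances, $\SGD$ with $\cP$ and a suitable constant rate has $\E\min_t\|\nabla F(w_t)\|^2=O(1/\sqrt{nK}+1/(KT))$, by the analysis of \citet{ghadimi13}.

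\section{CONVEX LOSSES WITH DECAY}\label{sec:decay}

We begin with the positive result.

\begin{theorem}\label{thm:decay}
Let the $f_i$ be convex and $L$-smooth, let $F$ be $L_F$-smooth with a minimizer $w_*$, and let $\eta\le\frac1{32}\min\{1/L_F,b/L\}$. Run \eqref{eq:sgd} with $\cB$ or $\cS$ for $K$ epochs, using at step $t$ of each epoch the rate
\[\eta_t=\min\Big\{\eta,\ \frac{T-t+1}{32\,TL_F}\Big\}.\]
Let $\bar w$ be the average of the points $w_{t-1}$ over all $KT$ steps, with weights proportional to $\eta_t$. Then
\[
\E F(\bar w)-F_*=O\Big(\frac{D^2}{\eta KT}+\min\{1,\eta TL_F\}\,\frac{\eta\nu^2}{b}+\frac{\eta d\sigma^2C^2}{b^2}\Big).
\]
\end{theorem}

We analyze one epoch, numbering its steps $1,\dots,T$. Its starting point is independent of its batches. We may assume $L\le nL_F$, since each $f_i$ is $nL_F$-smooth. The rates are chosen so that
\begin{equation}\label{eq:rates}
a_tL\le\tfrac1{32}\qquad\text{and}\qquad a_tq_t\,nL_F\le\tfrac1{32}.
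\end{equation}
Let $g_i^*=\nabla f_i(w_*)$, so that $\sum_ig_i^*=0$. Let $B_i(w)=f_i(w)-f_i(w_*)-\ip{g_i^*}{w-w_*}\ge0$, so that $F-F_*=\frac1n\sum_iB_i$. Define
\[
a=\frac\eta b,\qquad E_t=\frac1b\,\E\sum_{i\in S_t}B_i(w_{t-1}),\qquad \cE=\sum_{t=1}^T\eta_tE_t,\qquad \Delta^2=\frac{\cE}{2n}+8a^2\nu^2 .
\]
The main step is to show that conditioning on $i\in S_t$ barely moves the iterate.

\begin{lemma}\label{lem:coupling}
For each $t$ and $i$ there is a random point $w^i_{t-1}$, distributed as $w_{t-1}$ conditioned on $i\in S_t$, such that $\frac1n\sum_i\E\|w^i_{t-1}-w_{t-1}\|^2\le\Delta^2$.
\end{lemma}

\begin{proof}
Run a second copy of the epoch with the same start and the same noise. Under $\cB$, move $i$ into $S_t$. Under $\cS$, choose $j\in S_t$ uniformly and exchange the batches of $i$ and $j$. The new batches are distributed as the old ones conditioned on $i\in S_t$. Let $w^i_{t-1}$ be the iterate of this copy.

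The copies agree up to time $t-1$ unless $i\in S_s$ for some $s<t$. In that case their difference after step $s$ is $a_s\nabla f_i(w_{s-1})$ under $\cB$, and $a_s(\nabla f_i-\nabla f_j)(w_{s-1})$ under $\cS$.

At a step $u$ with $s<u<t$ they use the same batch. Condition on the past, and on $j$ under $\cS$. Then $S_u$ is a $q$-sample of a set $R$ with $q\le2q_u$. Indeed, $R=R_u$ and $q=q_u$ under $\cB$, while $R=R_u\setminus\{j\}$ and $q=b/(|R_u|-1)$ under $\cS$. Let $w,w'$ be the two current iterates and $d_l=\nabla f_l(w)-\nabla f_l(w')$. Apply \eqref{eq:sample}, and then Fact~\ref{fact:convex} to each $f_l$ and to $\sum_{l\in R}f_l$. This gives
\[
\E\Big\|w-w'-a_u\sum_{l\in S_u}d_l\Big\|^2\le\|w-w'\|^2-a_uq\big(2-a_u(L+qnL_F)\big)\sum_{l\in R}\ip{d_l}{w-w'},
\]
which is at most $\|w-w'\|^2$ by \eqref{eq:rates}.

Under $\cS$, given the past before step $s$, both $j$ and a random element of $S_s$ are uniform on $R_s$. Hence for both generators
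\[
\frac1n\sum_i\E\|w^i_{t-1}-w_{t-1}\|^2\le\frac4n\sum_{s<t}a_s^2\,\E\sum_{i\in S_s}\|\nabla f_i(w_{s-1})\|^2\le\frac4T\sum_{s=1}^Ta_s^2(4LE_s+2\nu^2),
\]
where we used $\|\nabla f_i\|^2\le4LB_i+2\|g_i^*\|^2$. By \eqref{eq:rates}, this is at most $\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Let $H=\sum_{t=1}^T\eta_t$, so that $\eta T/2\le H\le\eta T=an$. Put $\xi=\min\{1,\eta TL_F\}$ and $N_\sigma=\eta d\sigma^2C^2/b^2$. Let $\cD$ be the decrease of $\E\|w-w_*\|^2$ over the epoch. Since $\Pr[i\in S_t]=1/T$, the points of Lemma~\ref{lem:coupling} satisfy
\begin{equation}\label{eq:palm}
\frac1b\,\E\sum_{i\in S_t}\phi_i(w_{t-1})=\frac1n\sum_i\E\,\phi_i(w^i_{t-1})
\end{equation}
for any integrable functions $\phi_i$. Smoothness and $\|\nabla B_i\|^2\le2LB_i$ give $B_i(w)\le2B_i(w')+L\|w-w'\|^2$. Using \eqref{eq:palm} and $aL\le\xi$, we get
\begin{equation}\label{eq:transfer}
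\sum_t\eta_t\,\E[F(w_{t-1})-F_*]\le2\cE+HL\Delta^2\le3\cE+8H\xi a\nu^2 .
\end{equation}
We now bound $\cE$ in two ways. Both use the following consequence of \eqref{eq:sample}, Fact~\ref{fact:convex} and \eqref{eq:rates}:
\begin{equation}\label{eq:second}
a_t^2\,\E\Big\|\sum_{i\in S_t}\nabla B_i(w_{t-1})\Big\|^2\le2a_t^2(L+q_tnL_F)\,bE_t\le\frac{\eta_tE_t}8 .
\end{equation}

{\em All rates.} Convexity gives $\ip{\nabla f_i(w)}{w-w_*}\ge B_i(w)+\ip{g_i^*}{w-w_*}$. By \eqref{eq:palm}, $\sum_ig_i^*=0$ and Cauchy--Schwarz,
\[
\frac1b\,\E\sum_{i\in S_t}\ip{\nabla f_i(w_{t-1})}{w_{t-1}-w_*}\ge E_t+\frac1n\sum_i\E\ip{g_i^*}{w^i_{t-1}-w_{t-1}}\ge E_t-\nu\Delta .
\]
Also $\E\|\sum_{i\in S_t}g_i^*\|^2\le b\nu^2$ by \eqref{eq:sample}. Expanding $\|w_t-w_*\|^2$, using \eqref{eq:second} and summing over $t$ yields
\[\tfrac74\cE\le\cD+2H\nu\Delta+2Ha\nu^2+HN_\sigma.\]
Since $2H\nu\Delta\le Ha\nu^2+H\Delta^2/a\le\cE/2+9Ha\nu^2$, we obtain $\cE\le\cD+H(11a\nu^2+N_\sigma)$.

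{\em Small rates.} If $\eta TL_F\le1/32$, then $\eta_t=\eta$ for all $t$. Let $u_t=w_*+a\sum_{i\in R_{t+1}}g_i^*$, so that $u_0=u_T=w_*$. Apart from the noise, step $t$ changes $w-u$ by $-a\sum_{i\in S_t}\nabla B_i(w_{t-1})$. We have $\ip{\nabla B_i(w)}{w-u}\ge B_i(w)-B_i(u)$. Moreover,
\[
\E\sum_{i\in S_t}B_i(u_{t-1})\le q_t\frac{nL_F}2\,\E\|u_{t-1}-w_*\|^2\le q_t\frac{nL_F}2\cdot\frac{a^2n\nu^2}{q_tT}=\frac{\xi ab\nu^2}2,
\]
by \eqref{eq:sample} applied to $R_t$. Expanding $\|w_t-u_t\|^2$, using \eqref{eq:second} and summing gives $\cE\le\cD+H(\xi a\nu^2+N_\sigma)$.

Use the first bound when $\xi>1/32$ and the second otherwise. In both cases $\cE\le\cD+H(352\,\xi a\nu^2+N_\sigma)$. Substitute this into \eqref{eq:transfer} and add over the epochs. The terms $\cD$ telescope to at most $D^2$. Dividing by $KH$ and applying Jensen's inequality completes the proof.
\end{proof}

\section{CONVEX LOSSES WITHOUT DECAY}\label{sec:blowup}

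We next show that the cap in Theorem~\ref{thm:decay} has the right order, wherever it exceeds $1/L$ and at least logarithmically many steps remain.

\begin{theorem}\label{thm:blowup}
Let $n\ge n_0$, $L_F\le L\le nL_F$ and $D>0$. Let $m$ be an integer with $200\log_2(nK)\le m\le T/4$, and put
\[\bar\eta=600\max\Big\{\frac1L,\ \frac m{TL_F}\Big\}.\]
In dimension $O(nT^4)$ there are convex $L$-smooth losses with a common minimizer $w_*$ and an $L_F$-smooth average, and a point $w_0$ with $\|w_0-w_*\|\le D$, such that the following holds for $\SGD$ on every balanced sequence of $K$ epochs, with any rates in $(0,2/L_F]$.
\begin{enumerate}
\item[(a)] If $\eta_t\ge\bar\eta$ for all $t\le T-m$, then $F(w_t)-F_*\ge2^{m/2}L_FD^2$ for all $T-m\le t\le KT$.
\item[(b)] If the rate is constant, then every convex combination $\hat w$ of $w_0,\dots,w_{KT}$ satisfies
\[F(\hat w)-F_*\ge c\,\min\Big\{\frac{L_FD^2}T,\ \frac{D^2}{\bar\eta KT}\Big\}.\]
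\end{enumerate}
\end{theorem}

These losses have $\nu=0$. For $b\ge L/L_F$, both \eqref{eq:poisson} and Theorem~\ref{thm:decay} therefore give error $O(L_FD^2/(KT))$. The bound in (b) is larger by a factor $\Omega(\min\{K,\,L/L_F,\,T/m\})$. This factor is $\Omega(\sqrt{n/\log n})$ when $m$ is logarithmic and $K=b=L/L_F$ is of order $\sqrt{n/\log n}$.

The construction has two main parts. A {\em trigger} gives the model a tiny push in a direction that identifies the set of remaining examples. An {\em amplifier} gives those examples high curvature in that direction. Since they are a small fraction of the data, the curvature of $F$ stays low.

Fix a $C^\infty$ nondecreasing function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\hub(z)=z^2/2$ for $|z|\le1$, and $\hub(z)=|z|-\frac12$ otherwise. We also use the fact that $\R^k$, with $k=O(n/\beta^2)$, contains $2^n$ unit vectors whose pairwise inner products are at most $\beta$ in absolute value. This follows from Hoeffding's inequality for random sign vectors.

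\begin{lemma}[Trigger]\label{lem:trigger}
Let $n\ge n_0$, $N=n^2$ and $\gamma=N^{-6}$. Given $n'\le n$, let $\cR=\{R\subseteq[n]:1\le|R|\le n'\}$, and let $v_R\in\R^k$ be unit vectors for $R\in\cR$. There are convex $(1/N)$-smooth functions $p_i(x,\ell,y)$ on $\R^n\times\R\times\R^k$, with $p_i\ge p_i(0)=0$ and $\|\nabla p_i-\nabla p_j\|\le1$, that have the following property.

Let $f_i=p_i+g_i$, where $g_i$ may depend on $y$ and on further variables but not on $(x,\ell)$, and $\nabla_yg_i=0$ whenever $y=0$. Run $\SGD$ on a balanced sequence from $x=\one/N$, $\ell=0$, $y=0$, with $a_t\in[1/N,N]$ for $t\le t^*$. Suppose that the first step $\tau$ with $|R_\tau|\le n'$ satisfies $\tau\le\min\{t^*,T\}$. Then
\[
y_\tau=\lambda v_{R_\tau}\ \text{ with }n^{-84}\le\lambda\le1,\qquad\text{and}\qquad\nabla_yp_i(w_t)=\gamma y_t\ \text{ for all $i$ and }\tau\le t\le t^*.
\]
\end{lemma}

\begin{proof}
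The vector $x$ records which examples were used, and $\ell$ switches the trigger off after it fires. Put $\chi_j=\chi(N^3(1-Nx_j))$ and define
\begin{align*}
\beta_R(x)&=\prod_{j\notin R}\chi_j\prod_{j\in R}(1-\chi_j),&
u_R(\ell,y)&=N^{-16}\sin\ell+N^{-41}\big(1-\chi(2N^{17}\ell)\big)\sin\ip{v_R}y,\\
\pi&=-\sum_{R\in\cR}\beta_R\,u_R,&
p_i&=N^{-2}\hub(x_i)+\frac\gamma2\|(x,\ell,y)\|^2+\pi .
\end{align*}
Over all $R\subseteq[n]$, the numbers $\beta_R(x)$ form a product distribution. Hence $\sum_R\beta_R\le1$, $\sum_R|\partial_j\beta_R|=O(N^4)$ and $\sum_R|\partial_j\partial_l\beta_R|=O(N^8)$. Also, $u_R$ and its gradient are $O(N^{-16})$, and its Hessian has norm $O(N^{-7})$. It follows that $\|\nabla^2\pi\|=O(N^{-7})\le\gamma$, so $p_i$ is convex and $(1/N)$-smooth. Near the origin every $\chi_j$ equals $1$, so $\pi=0$ there because $\emptyset\notin\cR$. Thus the origin minimizes $p_i$. The bound on $\nabla p_i-\nabla p_j$ holds because $|\hub'|\le1$.

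We claim that just before each step $t\le t^*+1$,
\[Nx_j\in[1-N^{-4},1]\ \text{ for }j\in R_t,\qquad Nx_j\in[0,1-N^{-3}]\ \text{ for }j\notin R_t.\]
Whenever this holds, $\beta_R(x)=\one[R=R_t]$ and $\nabla\beta_R(x)=0$. Step $t\le t^*$ then multiplies $x_j$ by $1-\gamma s_t-N^{-2}a_t\one[j\in S_t]\in[0,1]$. The $s_t$ sum to at most $N^2$ within an epoch and $a_t\ge1/N$, so the claim follows by induction.

Before step $\tau$ we therefore have $\nabla\pi=0$, and $\ell$ and $y$ stay at $0$. Step $\tau$ sets $\ell=s_\tau N^{-16}\ge N^{-17}$ and $y=s_\tau N^{-41}v_{R_\tau}$, where $s_\tau\in[1/N,N^2]$. While $\ell\ge N^{-17}/2$, the second term of $u_R$ vanishes together with its gradient. A later step of the first epoch then maps $\ell$ to $(1-\gamma s_t)\ell+s_tN^{-16}\cos\ell$. By induction $\ell$ stays in $[(1-N^{-4})N^{-17},N^{-14}]$, so $\nabla_y\pi=0$. Once the first epoch is over, $R_t=\emptyset$ and $\nabla\pi=0$.
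\end{proof}

\begin{lemma}[Amplifier]\label{lem:amplifier}
Let $0<\varphi\le1$ and $\cR=\{R\subseteq[n]:1\le|R|\le\varphi n\}$. For $k=O(n/\varphi^4)$ there are unit vectors $v_R\in\R^k$, a number $\mu\ge3/4$, and convex functions $h_i\ge h_i(0)=0$ on $\R^k$ such that each $h_i$ is $9$-smooth, their average is $9\varphi$-smooth, and
\[\nabla h_i(\lambda v_R)=\mu\lambda v_R\qquad\text{for all }R\in\cR,\ i\in R,\ \lambda\in\R.\]
\end{lemma}

\begin{proof}
Let $\rho=\varphi/2$ and choose the $v_R$ with $|\ip{v_R}{v_{R'}}|\le\rho^2/4$ for $R\ne R'$. Any set of at most $4/\rho^2$ of them has a Gram matrix of norm at most $2$. For $y\ne0$ let $\cA(y)=\{R:|\ip{v_R}y|\ge\rho\|y\|\}$. If $\cA(y)$ contained $\lfloor2/\rho^2\rfloor+1$ sets, the corresponding values $\ip{v_R}y^2$ would sum to more than $2\|y\|^2$, which is impossible. Hence
\begin{equation}\label{eq:active}
|\cA(y)|\le2/\rho^2\qquad\text{and}\qquad\sum_{R\in\cA(y)}v_Rv_R^\top\preceq2I .
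\end{equation}
Define
\[
H_i(y,s)=\frac12\sum_{R\in\cR:\,i\in R}\big(|\ip{v_R}y|-s\big)_+^2+\frac{s^2}{2\rho},\qquad h_i(y)=\min_{s\ge\rho\|y\|}H_i(y,s).
\]
The function $h_i$ is convex, since it is a partial minimum of a jointly convex function over a convex set. Clearly $h_i\ge h_i(0)=0$.

To prove smoothness, write $h_i=\inf_{u>0}G_{i,u}$, where $G_{i,u}(y)=H_i(y,s_u(y))$ and $s_u(y)=\rho\sqrt{\|y\|^2+u^2}$. The function $s_u$ is smooth, convex and $\rho$-Lipschitz. So $G_{i,u}$ has a locally Lipschitz gradient, and along any line with unit direction $e$ its second derivative is almost everywhere at most
\[\rho+\sum_{R\in\cA(y):\,i\in R}\big(2\ip{v_R}e^2+2\rho^2\big).\]
By \eqref{eq:active} this is at most $9$. The bound does not involve $u$, and each $R$ contains at most $\varphi n$ indices. So for any $u_1,\dots,u_n$, the second derivative of $\frac1n\sum_iG_{i,u_i}$ is at most $\rho+8\varphi\le9\varphi$. An infimum of concave functions is concave, so Fact~\ref{fact:convex} gives both smoothness claims.

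Finally, let $i\in R$ and let $y$ be near $\lambda v_R$ with $\lambda\ne0$. Then $\cA(y)=\{R\}$, and $\partial_sH_i\ge s/\rho-\|y\|\ge0$ for all feasible $s$. Hence $h_i(y)=\frac12(|\ip{v_R}y|-\rho\|y\|)^2+\frac\rho2\|y\|^2$ there. This gives the last claim with $\mu=(1-\rho)^2+\rho\ge3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blowup}]
By scaling we may take $L_F=D=1$, so $1\le L\le n$. Let $\varphi=4m/T$. Take $v_R$ and $h_i$ from Lemma~\ref{lem:amplifier}, and $p_i$ from Lemma~\ref{lem:trigger} with $n'=\varphi n=4mb$. Add two scalar variables $z$ and $u$, let $\mathcal K=\{(y,z):\|y\|\le z\}$, and define
\[
f_i=p_i(x,\ell,y)+\Lambda h_i(y)+\frac1{16}\dist^2\big((y,z),\mathcal K\big)+\frac18\hub(z)+\frac\zeta2u^2,
\]
where
\[\Lambda=\frac1{18\max\{1/L,\varphi\}},\qquad\zeta=\min\Big\{\frac1{4T},\ \frac1{2\bar\eta KT}\Big\}.\]
Every term is convex, nonnegative and zero at the origin. The two terms involving $z$ are together $\frac14$-smooth. The function $\Lambda h_i$ is $\frac L2$-smooth, and its average over $i$ is $\frac12$-smooth. So $f_i$ is $L$-smooth and $F$ is $1$-smooth. Start as in Lemma~\ref{lem:trigger}, with $z=0$ and $u=\frac12$. Then $\|w_0\|\le1$.

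Balance gives $\eta_t/2\le s_t\le4$. For $z\ge0$ the squared distance to $\mathcal K$ is $\frac12(\|y\|-z)_+^2$, so
\[z_t=z_{t-1}+\frac{s_t}{16}\big(\|y_{t-1}\|-z_{t-1}\big)_+-\frac{s_t}8\min\{z_{t-1},1\}.\]
Consequently, for all $t$,
\begin{equation}\label{eq:z}
z_t\ge0,\qquad z_t\ge z_{t-1}-\tfrac12,\qquad z_t\ge\tfrac{s_t}{16}\|y_{t-1}\|-\tfrac12 .
\end{equation}

(a) For $t\le T-m$ we have $n^{-2}\le a_t\le2$. The last $2m$ batches of the first epoch hold at most $n'$ examples, so $\tau\le T-2m+1$. Thus Lemma~\ref{lem:trigger} applies with $t^*=T-m$.

For $\tau<t\le T-m$, the batch $S_t$ is contained in $R_\tau$. The trigger and the distance term contribute nonnegative multiples of $y$ to $\nabla_yf_i$. So $y$ stays on the line through $v_{R_\tau}$, and $y_t=(1-s_t\Lambda_t)y_{t-1}$ for some $\Lambda_t\ge3\Lambda/4$. Since $\bar\eta\Lambda\ge150/18$, we have $s_t\Lambda_t\ge3$. Hence $\|y\|$ at least doubles at each such step, and $\|y_{T-m-1}\|\ge2^{m-2}n^{-84}$.

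Now use \eqref{eq:z}, together with $s_{T-m}\ge300/n$ and $2^{m/2}\ge(nK)^{100}$. For all $T-m\le t\le KT$ we get
\begin{equation}\label{eq:zbig}
z_t\ge2^mn^{-85}-KT\ge9\cdot2^{m/2}.
\end{equation}
Part (a) follows because $F\ge(z-\frac12)/8$.

(b) Each step multiplies $u$ by $1-\zeta s_t\in[0,1]$, and the $s_t$ sum to $\eta T$ in each epoch. If $\eta<\bar\eta$, then $u_t\ge\frac14$ throughout, and so $F(\hat w)\ge\zeta/32$.

If $\bar\eta\le\eta\le2$, then $u_t\ge\frac14$ for $t\le T$, and \eqref{eq:zbig} holds for $t>T$. Both $u_t$ and $z_t$ are always nonnegative, and $\hat w$ puts weight at least $\frac12$ on one of these two ranges of $t$. So $\hat w$ has $u\ge\frac18$ or $z\ge9$. In both cases $F(\hat w)\ge\zeta/128$.
\end{proof}

\section{NON-CONVEX LOSSES}\label{sec:nonconvex}

Without convexity, the same trigger causes harm at much smaller learning rates.

\begin{theorem}\label{thm:nc}
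Let $n\ge n_0$, $K\le n$ and $\Gamma=\min\{1/K,\ n^{-1/3}+T^{-1/2}\}$.
\begin{enumerate}
\item[(a)] There is a unit instance in dimension $O(n\log n)$ on which $\SGD$, with any constant rate $\eta>0$ and any balanced sequence of $K$ epochs, satisfies
\[\min_{0\le t\le KT}\|\nabla F(w_t)\|^2\ge\frac{c\,\Gamma}{\log^2n}.\]
\item[(b)] There is a constant rate, depending only on $n$, $T$ and $K$, with which $\SGD$ under $\cB$ or $\cS$ satisfies $\E\min_{0\le t\le KT}\|\nabla F(w_t)\|^2=O(\Gamma)$ on every unit instance.
\end{enumerate}
\end{theorem}

Part (a) always applies to $\cS$. It applies to $\cB$ with probability at least $1-2/n^2$ when $b\ge32\log n$. Part (b) uses standard arguments and is proved in Appendix~\ref{app:upper}.

We assemble the instance in (a) from blocks. A {\em block} is an instance whose smoothness, variance and gap are bounded by absolute constants. Until the last step of the proof we assume $\eta\le1/4$ and a balanced sequence, so that $s_t\le1/2$. We call $\theta_t=s_1+\dots+s_t$ the {\em elapsed time}. Every epoch takes time $H:=\eta T$.

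Fix a smooth nonincreasing function $G:\R\to[0,3]$, with bounded first and second derivatives, such that $G(z)=2-z$ on $[0,1]$. The first two blocks are the usual obstacles to small and to large learning rates.

\begin{lemma}\label{lem:simple}
(i) For each $P\ge1$ there is a one-dimensional block $\mathsf{Slope}(P)$ with $\|\nabla F(w_t)\|^2=1/P$ whenever $\theta_t\le P$.
(ii) There is an $n$-dimensional block $\mathsf{Floor}$ with $\|\nabla F(w_t)\|^2\ge H/(4n)$ whenever $H\ge6$ and $\theta_t\ge1$.
\end{lemma}

\begin{proof}
(i) Take $f_i(z)=G(z/\sqrt P)$ and $z_0=0$. Then $z_t=\theta_t/\sqrt P$ as long as $\theta_t\le P$.

(ii) Take $f_i(w)=\frac12\|w-e_i\|^2$ and $w_0=0$, and let $a=\eta/b=H/n$. Then $w_t=(1-s_t)w_{t-1}+a\sum_{i\in S_t}e_i$ has nonnegative coordinates whose sum is at most $1$. Thus $\|w_t\|^2\ge(1-2s_t)\|w_{t-1}\|^2+as_t$, which gives $\|w_t\|^2\ge\frac a2(1-e^{-2\theta_t})$. Finally, $\|\nabla F(w_t)\|^2=\|w_t-\one/n\|^2\ge\|w_t\|^2-1/n$.
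\end{proof}

The third block has no counterpart under $\cP$. After a fraction $\varphi$ of the first epoch, the model turns toward a hill of $F$ that is present only in the losses of the examples already used. The remaining examples carry it up the hill to a plateau, from which it can descend only along a long, gentle slope.

\begin{lemma}\label{lem:hill}
Let $n\ge n_0$, $C_0\log n\le H_0\le n$, $H_0^{-1/2}\le\varphi\le1/4$ and $1\le K'\le n$. There is a block $\mathsf{Hill}(H_0,\varphi,K')$ of dimension $O(n)$ such that, if $H_0\le H\le2H_0$, then
\[\|\nabla F(w_t)\|^2\ge\frac{c_0\varphi}{K'}\qquad\text{whenever}\qquad C_0(\varphi H_0+\log n)\le\theta_t\le2K'H_0 .\]
\end{lemma}

\begin{proof}
{\em Construction.} Put
\[\omega=\sqrt\varphi,\qquad Y=\frac{\omega H_0}{24},\qquad E=\frac{\omega Y}{6\|\chi'\|_\infty},\qquad Z=\sqrt{2EK'H_0}.\]
Since $\varphi H_0\ge\sqrt{H_0}\ge96$ for large $C_0$, we have $Y\ge4/\omega$. Define $U$ and $V$ on $[0,\infty)$ by $U(0)=V(0)=0$ and
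\[
U'(r)=-\min\{r,\ \omega,\ \omega(4-r/Y)_+\},\qquad V'(r)=8\omega\min\{(\omega r-1)_+,\ 1,\ (2-r/Y)_+\}.
\]
Apply Lemma~\ref{lem:trigger} with $n'=(1-\varphi)n$, and with unit vectors $v_R$ in dimension $O(n)$ whose pairwise inner products are at most $\frac12$. For $R\in\cR$ let
\[
\Psi_R(y)=V(\|y\|)\Big(1-\chi\Big(4\Big\|\frac y{\|y\|}-v_R\Big\|\Big)\Big),\qquad
\alpha_i(R)=\begin{cases}-1,&i\in R,\\[1mm] \dfrac{|R|}{n-|R|},&i\notin R,\end{cases}
\]
with $\Psi_R(0)=0$. The $\Psi_R$ have disjoint supports, and $\Psi_R(y)=V(\|y\|)$ near the ray through $v_R$. Add a scalar variable $z$, started at $0$, and define
\[
f_i=p_i(x,\ell,y)+U(\|y\|)+V(\|y\|)+E\,\chi(\|y\|/Y)\,G(z/Z)+\sum_{R\in\cR}\alpha_i(R)\Psi_R(y).
\]

{\em This is a block.} The function $V$ vanishes on $[0,1/\omega]$, and it satisfies $V(r)\le8\omega r$, $0\le V'\le8\omega$ and $|V''|\le8\omega^2$. The angular factor of $\Psi_R$ has gradient $O(1/\|y\|)$ and Hessian $O(1/\|y\|^2)$. Hence $\Psi_R$ has gradient $O(\omega)$ and is $O(\omega^2)$-smooth.

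For each $R$, the numbers $\alpha_i(R)$ have mean $0$. Their mean square and their absolute values are at most $1/\varphi=\omega^{-2}$. So the last sum in $f_i$ is $O(1)$-smooth, has variance $O(1)$, and contributes nothing to $F$. The other terms are $O(1)$-smooth, because $E\le Y^2$ and $E\le Z^2$. Among them only $p_i$ depends on $i$, and it adds $O(1)$ to the variance.

For the gap, $U+V\ge-2$ on $[0,2/\omega]$, and $U+V$ increases on $[2/\omega,Y]$. Beyond $Y$ we have $V\ge8\omega(Y-2/\omega)\ge4\omega Y\ge-U$. Thus $F\ge-2$, while $F(w_0)\le1$.

{\em The climb.} We have $a_t=H/n\in[1/n,1/4]$. The trigger fires at a step $\tau\le T$ with $\theta_\tau\le\varphi H+1$. From then on $y_t=r_tv_{R_\tau}$ with $r_\tau\ge n^{-84}$, because all gradients in $y$ are radial on this ray and, as we now check, $r_t$ stays positive.

For $\tau<t\le T$, every $i\in S_t$ lies in $R_\tau$. So $\alpha_i(R_\tau)=-1$, and the term $V$ cancels. Writing $r=r_{t-1}$, we get
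\[r_t=r+s_t\Big(-U'(r)-\gamma r-\frac EY\chi'(r/Y)\,G(z_{t-1}/Z)\Big).\]
Suppose that $r\le3Y$. Then $-U'(r)=\min\{r,\omega\}$ and $\gamma r\le\frac14\min\{r,\omega\}$. The term involving $G$ is at most $\omega/2$, and it vanishes unless $r\ge Y/2\ge\omega$. Therefore
\[r_t\ge r_{t-1}+\tfrac14s_t\min\{r_{t-1},\omega\}.\]
So $r$ reaches $\omega$ within time $O(\log n)$ after step $\tau$, and then grows at speed at least $\omega/4$. It passes $2/\omega$ by time
\[\varphi H+O(\log n)+8/\varphi\le C_0(\varphi H_0+\log n),\]
where we used $1/\varphi\le\varphi H_0$. It passes $3Y$ by time $\varphi H+O(\log n)+H_0/2<H$, and thus within the first epoch.

{\em The plateau.} For $r\ge2Y$, both $V(r)$ and $\chi(r/Y)$ are constant. There, {\em every} example has radial derivative $U'(r)+\gamma r\le\gamma r$. Since $2\gamma K'H_0\le1/3$, once $r$ has passed $3Y$ it stays at least $2Y$ until time $2K'H_0$. Meanwhile $z$ increases at speed at most $E/Z$, so it stays in $[0,Z]$ until that time.

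Hence $r_t\ge2/\omega$ throughout the stated time interval. If $r_t\le Y$, the radial derivative of $F$ is at least $U'+V'\ge7\omega$. If $r_t\ge Y$, then $(\partial_zF)^2=E^2/Z^2=\varphi/(288\|\chi'\|_\infty K')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}(a)]
We add the losses of several blocks, placed on disjoint sets of variables. Then $\SGD$ acts on each block separately. Squared gradient norms, variances and gaps add, while the smoothness constant is the largest among the blocks. Let $C_1$ be large compared with $C_0$. We use the following blocks.
\begin{itemize}
\item $\mathsf{Slope}(2C_1K\log n)$. If $H\le2C_1\log n$, it keeps $\|\nabla F\|^2=\Omega(1/(K\log n))$ for all $K$ epochs.
\item $\mathsf{Slope}(1)$ and $\mathsf{Floor}$. If $H\ge6$, they keep $\|\nabla F\|^2=\Omega(H/n)$ at all times.
\item For each power of two $H_0\in[C_1\log n,T]$, the three blocks
\[\mathsf{Slope}\big(C_0(\sqrt{H_0}+\log n)\big),\qquad\mathsf{Hill}(H_0,H_0^{-1/2},1),\qquad\mathsf{Hill}\big(H_0,\tfrac1{4C_0},K\big).\]
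Suppose that $H_0\le H\le2H_0$. The first two cover the times in $[0,H_0]$ with $\|\nabla F\|^2=\Omega(1/(\sqrt H\log n))$. The third covers $[H_0,KH]$ with $\|\nabla F\|^2=\Omega(1/K)$.
\end{itemize}
For $H>2C_1\log n$, every iterate therefore has
\[\|\nabla F(w_t)\|^2=\Omega\Big(\frac1{\log n}\min\Big\{\frac1K,\ \max\Big\{\frac1{\sqrt H},\frac Hn\Big\}\Big\}\Big).\]
The inner maximum is at least $n^{-1/3}$. It is also at least $T^{-1/2}$, since $H\le T$. Together with the first block, this gives $\|\nabla F(w_t)\|^2=\Omega(\Gamma/\log n)$ for all $t\le KT$ and all $\eta\le1/4$.

It remains to normalize. Divide the losses by an absolute constant $M\ge16$ that makes them $1$-smooth. Rate $\eta$ on the new losses acts as rate $\eta/M$ on the old ones, so the bound now holds for all $\eta\le4$. For $\eta>4$, add the block $f_i(u)=u^2/2$ with $u_0=1$. Here $s_t\ge2$, so $|u_t|\ge1$ for all $t$.

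There are $O(\log n)$ blocks, so the variance and the gap are at most some $J=O(\log n)$. Replace $f_i(w)$ by $f_i(\sqrt Jw)/J$ and $w_0$ by $w_0/\sqrt J$. This yields a unit instance. Its iterates are the old ones divided by $\sqrt J$, and its squared gradient norms are the old ones divided by $J$.
\end{proof}

\begin{remark}\label{rem:noise}
For a fixed instance and fixed rates there are finitely many batch sequences, and the iterates depend continuously on the noise. So Theorems~\ref{thm:blowup} and~\ref{thm:nc}(a) persist for $\DPSGD$ when $C$ is large enough and $\sigma$ is then small enough, up to a factor of two and with probability arbitrarily close to one over the noise. This argument does not reach values of $\sigma$ that give meaningful privacy.
\end{remark}

\section{DISCUSSION}

Using every example exactly once makes the rest of an epoch predictable, and we showed that smooth losses can exploit this. For non-convex losses and constant rates, the cost relative to Poisson subsampling is polynomial, and we determined it up to logarithmic factors. For convex losses, the cost is the loss of large constant learning rates, and a linear cap on the rate within each epoch removes it. Our instances are adversarial, so they do not contradict the experiments of \citet{chua25}.

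Two questions remain open. The first is how the rate in Theorem~\ref{thm:nc} changes as the noise grows. The trigger reads off exactly which examples have been used, which is the kind of information that privacy noise is meant to hide. The second is whether a learning-rate schedule can improve the non-convex rate, since our lower bound there covers constant rates only.

\appendix

\section{Upper Bounds for Non-Convex Losses}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:nc}(b)]
We give one learning rate for each of the two terms in $\Gamma$.

{\em The bound $O(1/K)$.} We treat an epoch as one inexact gradient step, as \citet{mishchenko20} do. Take $\eta=1/(4T)$ and consider an epoch that starts at $w_0$. Let
\[g=\nabla F(w_0),\qquad d_i=\nabla f_i(w_0)-g,\qquad X=\max_t\Big\|\sum_{i\in R_t}d_i\Big\|,\qquad M=\max_{t\le T}\|w_t-w_0\|.\]
Condition on $w_0$. The process $(1-t/T)^{-1}\sum_{i\in R_{t+1}}d_i$ is a martingale for $t<T$. By \eqref{eq:sample}, its second moment at $t=\lfloor T/2\rfloor$ is at most $2n$. Apply Doob's inequality to it, and to the same process with the order of the batches reversed. Since $\sum_id_i=0$, this gives $\E X^2\le16n$.

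Smoothness gives $M\le\frac14(\|g\|+X/n+M)$, so $M\le\frac13(\|g\|+X/n)$. Moreover, $w_T=w_0-\frac14(g+e)$ with $\|e\|\le M$. Therefore
\[F(w_T)\le F(w_0)-\frac18\|g\|^2+\frac18M^2\le F(w_0)-\frac7{72}\|g\|^2+\frac{X^2}{36n^2}.\]
Summing over the epochs gives the bound $O(1/K+1/n)=O(1/K)$.

{\em The bound $O(\varphi)$, where $\varphi=n^{-1/3}+T^{-1/2}$.} A unit instance has $\|\nabla F(w_0)\|^2\le2$, so we may assume $\varphi\le1/4$. Take $\eta=1/(40\varphi^2T)\le1/40$, and consider only the first $t_0=\lceil\varphi T\rceil$ steps. For these steps $1\le q_tT\le2$, and the used fraction $\rho_t=1-|R_t|/n$ has $\E\rho_t\le\varphi$.

Let $g=\nabla F(w_{t-1})$ and $\hat g=\frac1b\sum_{i\in S_t}\nabla f_i(w_{t-1})$. Given the past,
\[\E\hat g=q_tT\big((1-\rho_t)g+e\big),\qquad e=-\frac1n\sum_{i\notin R_t}\big(\nabla f_i(w_{t-1})-g\big),\]
and $\|e\|^2\le\rho_t$ by Cauchy--Schwarz. If $\rho_t\le1/2$, it follows that $\ip g{\E\hat g}\ge\frac14\|g\|^2-2\rho_t$. By \eqref{eq:sample}, $\E\|\hat g\|^2\le10\|g\|^2+8\rho_t+2/b$. So on the event $\rho_t\le1/2$, given the past,
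\[\E F(w_t)\le F(w_{t-1})-\frac\eta8\|g\|^2+3\eta\rho_t+\frac{\eta^2}b .\]
These events are determined before step $t$ and decrease with $t$. Summing up to the first step at which one fails gives
\[
\E\Big[\one[\rho_{t_0}\le\tfrac12]\min_t\|\nabla F(w_t)\|^2\Big]\le8\Big(\frac1{\eta t_0}+3\varphi+\frac\eta b\Big)=O\Big(\varphi+\frac1{\varphi^2n}\Big)=O(\varphi).
\]
By Markov's inequality, the event $\rho_{t_0}>1/2$ has probability at most $2\varphi$. On that event the minimum is at most $\|\nabla F(w_0)\|^2\le2$.
\end{proof}

\end{document}
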